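# A Sharp Latency Threshold for High-Order Single-Input Plants with Random Phases in Lossy Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine when a remote controller can steer a high-order linear plant quickly over a lossy link. The plant has $n$ states and one input. Packets are delivered independently with probability $p$ and acknowledged, and a lost input is replaced by zero. The eigenvalues form conjugate pairs with independent uniform phases and arbitrary moduli at most $\exp(n^{-\beta})$, for a fixed $\beta\in(0,1)$. The initial state is standard Gaussian in modal coordinates. Let $h$ be the sum of the logarithms of the unstable moduli, and let $h_c=\frac12\ln\frac1{1-p}$. For large $n$ and typical phases, we prove a sharp transition. If $h$ is below $h_c$ by a fixed margin, a linear feedback brings the noiseless state within $n^{-2}$ of the origin in $O(n\log n)$ slots on average. If $h$ is above $h_c$ by a fixed margin, every causal controller needs $\exp(n^{\Omega(1)})$ slots with high probability, even with nonlinear and unbounded inputs. The classical mean-square threshold therefore governs typical trajectories of these plants, although waiting for a run of successes eventually works at every $p>0$. We also obtain the first-order optimal latency at high precision for plants without stable modes, and the limiting block controllability probability in Poisson networks.

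**Index Terms**—Wireless control-communication co-design, controllability, control capacity, strong converse, packet loss.

## I. Introduction

In a wireless control loop, the controller must choose each input before it knows which later inputs will arrive. Steering a plant takes several coordinated inputs, so one lost packet can undo the work of many delivered ones. Das *et al.* [1] model this effect by calling a block controllable when it contains $v$ consecutive successes, where $v$ is the controllability index. A single-input plant of order $n$ has $v=n$, and the mean wait for such a run is $(p^{-n}-1)/(1-p)$ slots. This is finite for every delivery probability $p>0$, but exponential in $n$.

A network designer needs to know whether this delay comes from the particular controller or from the link. We answer this question for plants with random eigenvalue phases whose instability is shared by many modes. Above a critical delivery probability, runs are unnecessary for approaching the target. Below it, no causal controller approaches the target in polynomial time.

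### A. Related Work

The run criterion and its analysis in Poisson networks appear in [1], [2]. These works fix the controller and optimize channel access. Jungers *et al.* [3] decide controllability under losses generated by an automaton, but their inputs may depend on the entire loss sequence. Neither approach bounds the latency of a general causal controller.

A second line of work concerns moments. Elia [4] and Schenato *et al.* [5] showed that the threshold for mean-square stabilization of a single-input plant is $p_c=1-e^{-2h}$. A divergent second moment says little about typical trajectories, because rare bursts of losses can cause it. Indeed, deadbeat feedback keeps any fixed controllable plant bounded in probability at every $p>0$. Kar *et al.* [6] found a similar separation for Kalman filtering.

The closest work is that of Ranade and Sahai [7], who define control capacities for scalar plants and prove a strong converse for actuation gains with a density. For packet losses, their second-moment capacity is $h_c$, while the logarithmic capacity in their strong converse is infinite. Ding *et al.* [8] prove a converse in probability for scalar plants with continuous multiplicative observation noise. Tsiamis *et al.* [9] obtain costs exponential in the controllability index for learning an unknown plant. To our knowledge, no earlier result makes $p_c$ a threshold for latency in probability.

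Our analysis uses the classical minimum-energy identity behind the mean-square threshold. It also borrows uniqueness of sparse representations [10], a martingale inequality in the style of Pinelis [11], bounded differences [12], and Carleson's embedding theorem [13].

### B. Contributions

- We prove a strong converse for all causal controllers of a single-input plant that satisfies a deterministic nonresonance condition (Theorem 1).
- We verify this condition on a subplant when the phases are random and many weakly unstable modes share the entropy. This bounds the growth rate of the state from below, with high probability, over stretched-exponential horizons (Theorem 2).
- For random-phase plants with no dominant mode, we show that the latency jumps from $O(n\log n)$ to $\exp(n^{\Omega(1)})$ at $h=h_c$. With Gaussian process noise, the long-run size of the state jumps from polynomial to $\exp\exp(n^{\Omega(1)})$ (Theorem 4).
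- For these plants, we show that a step function replaces the run-length function of [1] once a fixed tolerance is allowed (Corollary 1).

Table I lists the main notation.

**Table I: Key Notations**

| Symbol | Description |
|---|---|
| $G_t$, $p$, $q$ | Delivery indicator, its mean, and $1-p$ |
| $u_t$, $w_t=G_tu_t$ | Attempted and delivered inputs |
| $\ell_i$, $\theta_i$ | Log-modulus and phase of the $i$th eigenvalue pair |
| $h$, $h_c$ | Plant entropy and critical entropy |
| $b_s=A^{-s-1}b$ | Direction cancelled by an input $s$ slots ahead |
| $\Theta_\epsilon$ | Control latency at tolerance $\epsilon$ |
| $c$, $C$ | Positive constants that depend only on the fixed parameters and may change between lines |

## II. Network Model

### A. Propagation Model and Transmission Success

As in [1], controllers form a homogeneous Poisson point process and share a channel with Rayleigh fading that is independent across slots and links. We set $G_t=1$ if the typical controller transmits in slot $t$ and its signal to interference plus noise ratio (SINR) exceeds the decoding threshold.

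Under block or slot Aloha, each controller keeps one access probability throughout a block. Given the locations and these probabilities, the $G_t$ are i.i.d. Until Section III-C, we fix their mean $p\in(0,1)$ and write $q=1-p$.

### B. Control System

The typical plant evolves as
$$x_{t+1}=Ax_t+bG_tu_t+\nu_t,\qquad x_t\in\mathbb R^n,\quad u_t\in\mathbb R, \tag{1}$$
and its target is the origin. In the *noiseless* case, $\nu_t=0$. This is the equation of the state estimate within a block in [1]. In the *noisy* case, the $\nu_t$ are standard Gaussian vectors.

A *causal controller* is any sequence of $\mathcal F_t$-measurable inputs $u_t$. Here $(\mathcal F_t)$ is a filtration, $x_0$ is $\mathcal F_0$-measurable, $G_t$ and $\nu_t$ are $\mathcal F_{t+1}$-measurable, and $G_t,\nu_t,\mathcal F_t$ are independent. The controller may thus know the plant, the states and the past acknowledgments, and it may randomize.

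A *random-phase plant* has even order $n$ and a block diagonal matrix $A$. Its $i$th $2\times2$ block is $e^{\ell_i}$ times the rotation by $\theta_i$. The $\ell_i$ are arbitrary real numbers, and the $\theta_i$ are independent and uniform on $[0,2\pi)$. Each block of $b$ is a unit vector, and $x_0$ is standard Gaussian and independent of the phases. Every controllable single-input pair with distinct nonreal eigenvalues is similar to a pair of this block form. A *subplant* consists of some of the blocks.

We identify a real sequence $f$ with $f(z)=\sum_{s\ge0}f_sz^s$, and the $i$th block $x^{(i)}$ of a state with a complex number. With $\zeta_i=e^{-\ell_i-\mathrm i\theta_i}$,
$$x=\sum_s f_sb_s\quad\Longrightarrow\quad x^{(i)}=b^{(i)}\zeta_if(\zeta_i). \tag{2}$$

## III. Communication-Control Co-design

We first add a tolerance to the controllability metrics.

**Definition 1 (Controllability and latency).** A noiseless plant is *$\epsilon$-block controllable* in a block of $T$ slots if $\|x_T\|\le\epsilon$. Its *control latency* is $\Theta_\epsilon=\min\{t\ge1:\|x_t\|\le\epsilon\}$.

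A tolerance is needed because exact steering is slow at every $p<1$.

**Proposition 1.** For almost every noiseless random-phase plant, every causal controller satisfies $\mathbb P(\Theta_0\le T)\le Tp^{n/2}$.

*Proof.* See Appendix A. ∎

For $\epsilon>0$, the relevant quantities are
$$h(\alpha)=2\sum_i(\ell_i-\alpha)^+,\qquad h=h(0),\qquad h_c=\tfrac12\ln\tfrac1q .$$
Section III-A proves a converse for deterministic plants. Section III-B derives the threshold, and Section III-C applies it to channel access.

### A. Controllability Analysis

In this subsection, the plant is noiseless, $x_0$ is arbitrary, and $(A,b)$ is any controllable pair with all eigenvalues outside the closed unit disc. Define
$$M=|\det A|,\qquad \Gamma=\sum_{s\ge0}b_sb_s^\top,\qquad \langle x,x'\rangle_*=x^\top\Gamma^{-1}x',\qquad \psi_s=\langle b_0,b_s\rangle_* .$$
The sequence $f_s=\langle b_s,x\rangle_*$ is the minimum-norm solution of $\sum_sf_sb_s=x$. Hence
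$$\sum_s\langle b_s,x\rangle_*^2=\|x\|_*^2,\qquad \Big\|\sum_sf_sb_s\Big\|_*\le\|f\|_2\quad\text{for all } f. \tag{3}$$

**Lemma 1.** We have $\psi_0=1-M^{-2}$. For all $x$ and $w$, with $y=-\langle b_0,x\rangle_*$,
$$\|Ax+bw\|_*^2=\|x\|_*^2-w^2+M^2(w-y)^2. \tag{4}$$
Moreover, $\|Ax\|_*\le M\|x\|_*$, and the operator $(\mathcal Hf)_t=f_t-\sum_{s\ge0}\psi_sf_{t+s}$ on square-summable sequences has norm at most $1/M$.

*Proof.* See Appendix B. ∎

The lemma explains the threshold. If the state converges, it predicts the delivered inputs with relative squared error at most $M^{-2}$. Losses force a relative error of at least $q$ on average. The difficulty is that a controller can escape this average by staking its energy on a few adaptively chosen slots. We exclude that escape under the following condition.

**Definition 2 (Nonresonance).** The pair $(A,b)$ is *$(k,T)$-nonresonant* if, for every $J\subset\{1,\dots,T\}$ with $|J|\le k^{15}$, the $*$-orthogonal projection of $b_0$ onto $\operatorname{span}\{b_s:s\in J\}$ has $*$-norm at most $k^{-15}$.

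Fix $\gamma>0$ and $h_0<\infty$. For the rest of this subsection, we assume that
$$(A,b)\text{ is }(k,T)\text{-nonresonant},\qquad h_c+\gamma\le\ln M\le h_0,\qquad k\ge k_0(p,\gamma,h_0), \tag{5}$$
where $k$ is an integer and $k_0$ is sufficiently large.

Set $w_t=G_tu_t$ for $t<T$, and extend this sequence by $w_{T+s}=-\langle b_s,x_T\rangle_*$. Solving (1) backward gives
$$x_t=-\sum_{s\ge0}w_{t+s}b_s\quad(t\le T),\qquad \sum_{t\ge T}w_t^2=\|x_T\|_*^2. \tag{6}$$

The next lemma shows that small inputs carry little energy when the terminal state is small, whatever happens in $k$ exceptional slots.

**Lemma 2.** Fix a set $S$ of at most $k$ slots before $T$, a slot $\tau<T$, an $\mathcal F_\tau$-measurable $r>0$, and $\eta\in[k^{-7},k^{-2}]$. Outside an event of probability $2(T+3)e^{-2k^2}$, the inequality $\sum_{t\ge\tau,\,t\notin S}w_t^2\le r^2$ implies
$$\sum_{\tau\le t<T,\ t\notin S,\ |w_t|\le\eta r}w_t^2\le C\big(k\eta r^2+\|x_T\|_*^2\big).$$

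*Proof.* See Appendix C. ∎

If a few inputs dominate instead, the state reveals them in advance, and all of them must then be delivered.

**Lemma 3.** There is a constant $D=D(p)$ for which the following event has probability at most $CT^2p^{k/2}$. For some $\omega>0$,

1. $\|w-f\|_2\le\omega$ for a sequence $f$ supported on at most $k^{15}/2$ slots before $T$, and
2. $|w_t|\ge3D\omega$ for at least $k$ slots $t<T$.

*Proof.* See Appendix D. ∎

Let $\operatorname{dist}_k(x)$ be the $*$-distance from $x$ to the linear combinations of at most $k$ of the vectors $b_0,\dots,b_{T-1}$. The two lemmas together give the converse.

**Theorem 1.** Under (5), there is $c=c(p,\gamma,h_0)>0$ such that, if $T\le e^{ck}$, every causal controller satisfies
$$\mathbb P\big(\|x_T\|_*<k^{-3}\operatorname{dist}_k(x_0)\big)\le e^{-ck}.$$

*Proof.* Apply Lemma 2 to every $S$ of size $\min(k,T)$, every $\tau<T$, both $\eta\in\{k^{-2},k^{-7}\}$, and every $r=2^j|u_\tau|$ with $0\le j\le k$. If $u_\tau=0$, use $r=1$. The exceptional events have total probability at most
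$$4(k+1)T^{k+1}(T+3)e^{-2k^2}\le e^{-k^2}.$$
Consider an outcome outside them with $\|x_T\|_*<k^{-3}\operatorname{dist}_k(x_0)$. We show that the event of Lemma 3 occurs.

Let $S$ index the $\min(k,T)$ largest values of $|w_t|$ with $t<T$, and put $R^2=\sum_{t\notin S}w_t^2$. By (3) and (6), $R\ge\operatorname{dist}_k(x_0)$. The slots $t\ge T$ therefore carry energy less than $k^{-6}R^2$.

Consequently, there is a first slot $\tau<T$ outside $S$ with $|w_\tau|\ge k^{-3}R/\sqrt T$. Earlier slots outside $S$ carry energy at most $k^{-6}R^2$. Since $|u_\tau|=|w_\tau|\le R$, some $r=2^j|u_\tau|$ lies in $[R,2R)$, with $0\le j\le\log_2(2k^3\sqrt T)\le k$.

Take $\eta=k^{-2}$. By Lemma 2 and the two preceding energy bounds, the entries outside $S$ that have $|w_t|\le k^{-2}r$ or $t\ge T$ carry energy at most $CR^2/k<R^2$. Some slot $t<T$ outside $S$ thus has $|w_t|>k^{-2}R$. It follows that $|S|=k$ and that every slot of $S$ has this property.

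Now take $\eta=k^{-7}$. Let $f$ retain the entries of $w$ in $S$ and those with $t<T$ and $|w_t|>k^{-7}r$. There are at most $k+k^{14}\le k^{15}/2$ such entries, and $\|w-f\|_2\le\omega:=Ck^{-3}R$. For large $k$, we have $k^{-2}R\ge3D\omega$, so the event of Lemma 3 occurs.

The total probability is at most $e^{-k^2}+CT^2p^{k/2}$, which is at most $e^{-ck}$ for small $c$. ∎

### B. Latency Analysis

We return to random-phase plants and write $T_N=\lfloor\exp(N^{1/256})\rfloor$. Nonresonance holds after a small part of the entropy is discarded.

**Lemma 4.** Fix $0<h_2<h_1$ and let $N$ be sufficiently large. Suppose that $0<\ell_i\le1/N$ for all $i$ and $h_1\le h\le h_1+1$. With probability at least $1-e^{-N^{1/4}}$ over the phases, some subplant of entropy at least $h_2$ is $(\lfloor N^{1/255}\rfloor,T_N)$-nonresonant and satisfies
$$c\sum_i\ell_i|x^{(i)}|^2\le\|x\|_*^2\le Cn\|x\|^2 \tag{7}$$
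for all of its states $x$.

*Proof.* See Appendix E. ∎

**Theorem 2 (Strong converse).** Fix $p$ and $\gamma>0$, and let $N\ge N_0(p,\gamma)$ and $\alpha\in\mathbb R$. Consider a random-phase plant whose blocks with $0<\ell_i-\alpha\le1/N$ contribute at least $h_c+\gamma$ to $h(\alpha)$. Outside a set of phases of probability $e^{-N^{1/4}}$, every causal controller satisfies
$$\mathbb P\big(\|x_t\|>n^{-2}e^{\alpha t}\ \text{ for all }1\le t\le T_N\big)\ge1-1/T_N,$$
with or without noise. In the noisy case, also $\mathbb P(\|x_t\|>n^{-2}e^{\alpha T_N})\ge1-1/T_N$ for each $t\ge T_N$.

*Proof.* See Appendix F. ∎

The matching upper bound has the classical mean-square exponent [4], [5]. What we need in addition is a prefactor that is polynomial in $n$.

**Theorem 3 (Achievability).** For a random-phase plant, let $\alpha^*$ solve $h(\alpha^*)=h_c$. Outside a set of phases of probability $C/n$, there is a static linear feedback for which the noiseless plant satisfies
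$$\mathbb E\big[\|x_t\|^2\mid x_0\big]\le Cn^{18}(1+t)^2e^{2\alpha^*t}\|x_0\|^2\qquad(t\ge0).$$
Here $C$ depends only on $p$. The same feedback satisfies this bound at every larger delivery probability.

*Proof.* See Appendix G. ∎

Our main result follows from these two bounds.

**Theorem 4 (Latency threshold).** Fix $p,\beta\in(0,1)$ and $\gamma>0$. Consider random-phase plants with $\max_i\ell_i\le n^{-\beta}$, and let $T^*=\lfloor\exp(n^{\beta/256})\rfloor$. For large $n$, statements (a) and (b) hold outside a set of phases of probability $C/n$.

(a) If $h\le h_c-\gamma$, a linear feedback gives $\mathbb E\Theta_\epsilon\le Cn\ln(n/\epsilon)$ for all $\epsilon\in(0,1]$. In the noisy case, it gives $\sup_t\mathbb E\|x_t\|^2\le Cn^{22}$.

(b) If $h\ge h_c+\gamma$, every causal controller has $\mathbb P(\Theta_\epsilon>T^*)\ge1-1/T^*$ for $\epsilon\le n^{-2}$. In the noisy case, it has
$$\mathbb P\big(\|x_t\|>n^{-2}e^{\gamma T^*/(2n)}\big)\ge1-1/T^*\qquad\text{for each }t\ge T^*.$$

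(c) Suppose that $h\le h_c-\gamma$ and all $\ell_i\ge0$. Let $\ln(1/\epsilon)/\ln n\to\infty$ with $\ln(1/\epsilon)\le n^{O(1)}$. With probability tending to one, phases included, a linear feedback attains
$$\Theta_\epsilon=(1+o(1))\,\frac{n\ln(1/\epsilon)}{h_c-h},$$
and any given causal controller has latency at least $1-o(1)$ times this value.

*Proof.* For (a), $h(-\gamma/n)\le h+\gamma\le h_c$, so $\alpha^*\le-\gamma/n$. Theorem 3 and Markov's inequality give
$$\mathbb P(\|x_t\|>\epsilon)\le Cn^{19}(1+t)^2e^{2\alpha^*t}\epsilon^{-2}. \tag{8}$$
Summing the minimum of this bound and one over $t$ proves the latency bound. With noise, the responses to $x_0,\nu_0,\nu_1,\dots$ are uncorrelated. Their second moments sum to at most $Cn^{19}\sum_t(1+t)^2e^{-2\gamma t/n}\le Cn^{22}$.

For (b), apply Theorem 2 with $N=n^\beta$, $\alpha=\gamma/(2n)$ and margin $\gamma/2$.

For (c), $\alpha^*=-(h_c-h)/n$, and (8) gives the upper bound. For any fixed $\gamma'>0$, Theorem 2 applies with $N=n^\beta/2$ and $\alpha=\alpha^*-\gamma'/n$. With probability tending to one, it gives
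$$\Theta_\epsilon\ge\frac{n(\ln(1/\epsilon)-2\ln n)}{h_c-h+\gamma'}.$$
Letting $\gamma'\downarrow0$ completes the proof. ∎

**Remark 1.** Some condition on the phases is necessary. Let $A$ be $e^{h/n}$ times a cyclic shift with one sign reversed, and let $b$ point along the first coordinate. The phases are then equally spaced. Each delivery can zero one coordinate without disturbing the others, so $\mathbb P(\Theta_0>jn)\le nq^j$ for every $h$. Causality is also necessary: by Appendix A, any $n$ deliveries suffice for almost every random-phase plant if their slots are known in advance.

### C. Access Probability Optimization

In the Poisson network, the conditional delivery probability is a random variable $P$, determined by the locations and access modes. We assume that $P$ is independent of the plant and its initial state, and that its law does not depend on $n$.

**Corollary 1.** Consider noiseless random-phase plants with fixed entropy $h>0$ and $\max_i\ell_i\le n^{-\beta}$. Fix $\epsilon>0$, and let $T/(n\ln n)\to\infty$ with $T\le n^{O(1)}$. If $P$ has no atom at $p_c=1-e^{-2h}$, then
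$$\sup_{\text{causal controllers}}\mathbb P(\|x_T\|\le\epsilon)\longrightarrow\mathbb P(P>p_c),$$
where the left side averages over the phases and the network.

*Proof.* Given $P<p_c$, Theorem 2 applies with $\alpha$ equal to a positive multiple of $1/n$. The conditional success probability then tends to zero, uniformly over controllers. The case $P=0$ is that of the zero controller.

For any $p'\in(p_c,1)$, use the feedback of Theorem 3 designed for $p'$. By (8), it succeeds with probability tending to one whenever $P\ge p'$. Apply dominated convergence and let $p'\downarrow p_c$. ∎

Thus, the step function $\mathbb 1\{P>p_c\}$ takes the place of the run-length function in [1]. Under slot Aloha with access probability $\delta$, the objective becomes the SINR meta distribution [14] evaluated at $p_c/\delta$. No mean-field approximation is involved.

We next compare controllability with freshness, measured by the mean time $\bar{\mathcal L}$ between deliveries. A link with i.i.d. deliveries has $\bar{\mathcal L}=1/p$, so the two criteria rank such links in the same order.

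They can disagree when access is predictable. Suppose that a controller transmits only in the last of every $L$ slots, with $L$ fixed, and succeeds independently with probability $\varrho$. The sampled pair $(A^L,b)$ is a random-phase plant of entropy $Lh$. Its critical entropy per slot and its mean time between deliveries are
$$h_{\max}=\frac1{2L}\ln\frac1{1-\varrho},\qquad \bar{\mathcal L}=\frac L\varrho .$$

In the interference-limited mean-field model of [1, Lemma 1], $\varrho=e^{-\kappa/L}$, where $\kappa$ is proportional to the controller density. Treating $L$ as continuous gives
$$\kappa h_{\max}=\tfrac12\ln\tfrac1\varrho\,\ln\tfrac1{1-\varrho},\qquad \frac{\bar{\mathcal L}}\kappa=\frac1{\varrho\ln(1/\varrho)}. \tag{9}$$
The second expression is minimized at $\varrho=1/e$. The first is symmetric about $\varrho=1/2$, and its derivative has the sign of $(1-\varrho)\ln(1-\varrho)-\varrho\ln\varrho$. This function is strictly concave on $[0,1/2]$ and vanishes at both ends, so $h_{\max}$ is maximized at $\varrho=1/2$. For periodic access in this model, the trade-off curve is therefore (9) with $\varrho\in[1/e,1/2]$.

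## IV. Numerical Results

The following values are evaluations of the formulas above, not simulations.

Take $n=100$, $p=1/2$ and $h=0.1$, with no stable modes. A run of $n$ successes takes about $2.5\times10^{30}$ slots on average. The exponential factor in Theorem 3 reduces the root-mean-square error bound tenfold every $934$ slots.

Table II compares access policies in the mean-field model as $\kappa\to\infty$. At equal freshness, periodic access supports about 25% more entropy than slot Aloha. Tuning it for controllability raises the gain to about 31% and lengthens the time between deliveries by about 6%.

**Table II: Freshness and Critical Entropy**

| Policy | $\bar{\mathcal L}/\kappa$ | $\kappa h_{\max}$ |
|---|---|---|
| Slot Aloha, $\delta=1/\kappa$ | 2.718 | 0.184 |
| Periodic, $\varrho=1/e$ | 2.718 | 0.229 |
| Periodic, $\varrho=1/2$ | 2.885 | 0.240 |

## V. Conclusion

For high-order single-input plants with random phases and no dominant mode, the mean-square threshold for i.i.d. losses separates near-linear from superpolynomial control latency. The converse holds with high probability for every causal controller, and it gives channel access an objective that does not depend on a particular control law. The result is asymptotic. The exponent $1/256$ is not optimized, and the proof requires very large $n$. We have not shown that the latency for $h>h_c$ and positive tolerance is fully exponential in $n$, and we do not treat several inputs or correlated losses.

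## Appendix A: Proof of Proposition 1

Almost surely, any $n$ vectors $b_{s_1},\dots,b_{s_n}$ with $s_1<\dots<s_n$ are independent. Indeed, in complex modal coordinates, their determinant is a trigonometric polynomial in the phases. The monomial $\prod_ie^{\mathrm i(s_{n+1-i}-s_i)\theta_i}$ arises from exactly one permutation, so this polynomial is nonzero.

Almost surely, $x_0$ is not a combination of fewer than $n$ vectors $b_s$. Reaching the origin thus takes at least $n$ nonzero delivered inputs. Let $t$ be the first of the last $n/2$ slots that carry them. Then $x_t$ is a combination of exactly $n/2$ vectors $b_s$, and such a representation is unique.

For each fixed $t<T$, the $n/2$ slots are therefore determined by $x_t$. They are all delivered with conditional probability $p^{n/2}$. A union bound over $t$ proves the claim. ∎

## Appendix B: Proof of Lemma 1

We have $A^{-1}\Gamma A^{-\top}=\Gamma-b_0b_0^\top$. Taking determinants gives $M^{-2}=1-\psi_0$. Taking inverses gives
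$$A^\top\Gamma^{-1}A=\Gamma^{-1}+M^2\Gamma^{-1}b_0b_0^\top\Gamma^{-1}.$$
Since $Ax+bw=A(x+wb_0)$,
$$\|Ax+bw\|_*^2=\|x\|_*^2-2wy+\psi_0w^2+M^2(\psi_0w-y)^2,$$
which simplifies to (4). Setting $w=0$ and using $y^2\le\psi_0\|x\|_*^2$ gives $\|Ax\|_*\le M\|x\|_*$.

For square-summable $f$, the states $x_t=-\sum_sf_{t+s}b_s$ satisfy $x_{t+1}=Ax_t+bf_t$ and tend to zero. Summing (4) along them gives $M^2\|\mathcal Hf\|_2^2=\|f\|_2^2-\|x_0\|_*^2\le\|f\|_2^2$. ∎

## Appendix C: Proof of Lemma 2

*1) A martingale bound.* Let $\xi_t=G_t-p$, and let $g_t$ be $\mathcal F_t$-measurable vectors in a Hilbert space. For every constant $B>0$,
$$\mathbb P\Big(\Big\|\sum_{t<T}\xi_tg_t\Big\|>2kB,\ \ \sum_{t<T}\|g_t\|^2\le B^2\Big)\le2e^{-2k^2}. \tag{10}$$
To see this, note that for fixed vectors $X$ and $g$,
$$\mathbb E\cosh\|X+\xi_tg\|\le\tfrac12\cosh\|X+g\|+\tfrac12\cosh\|X-g\|\le\cosh\|X\|\cosh\|g\|.$$
The first inequality follows from convexity. For the second, convexity of $\cosh\sqrt{\cdot}$ shows that the middle expression is largest when $X$ and $g$ are parallel. Hence
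$$\cosh\Big(\lambda\Big\|\sum_{s<t}\xi_sg_s\Big\|\Big)\exp\Big(-\frac{\lambda^2}2\sum_{s<t}\|g_s\|^2\Big)$$
is a supermartingale. Markov's inequality with $\lambda=2k/B$ gives (10).

*2) Truncation and prediction.* Condition on $\mathcal F_\tau$ and rescale so that $r=1$. Put $\mu=k^{-15}$, so that $\mu/\eta\le\eta$. Let $\bar w_t=w_t\mathbb 1\{t\ge\tau,\,t\notin S\}$. The hypothesis of the implication is $\|\bar w\|_2\le1$.

Define $\tilde u_t=u_t$ if $\tau\le t<T$, $t\notin S$, $|u_t|\le\eta$ and $\sum_{s<t}\tilde u_s^2\le2/p$. Otherwise, set $\tilde u_t=0$. Then $\tilde u_t$ is $\mathcal F_t$-measurable and $\sum_t\tilde u_t^2\le3/p$. Put
$$z_t=\xi_t\tilde u_t,\qquad W=\sum_tG_t\tilde u_t^2 .$$

Let $\Pi_t$ be the $*$-orthogonal projection onto $\operatorname{span}\{b_{s-t}:s\in S,\ s>t\}$, and define
$$y_t=-\langle b_0-\Pi_tb_0,x_t\rangle_*,\qquad e_t=\big(\langle\Pi_tb_0,b_{j-t}\rangle_*\mathbb 1\{j\ge t\}\big)_{j\ge0}.$$
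The variable $y_t$ is $\mathcal F_t$-measurable. By (3) and nonresonance, $\|e_t\|_2\le\mu$.

Suppose that $\tau\le t<T$ and $t\notin S$. When (6) is substituted into $y_t$, all inputs in $S$ cancel, and we obtain
$$w_t-y_t=(\mathcal H\bar w)_t+\langle e_t,\bar w\rangle. \tag{11}$$
If $\|\bar w\|_2\le1$, this identity and Lemma 1 give $(\sum_t\tilde u_t^2y_t^2)^{1/2}\le2\eta+\mu\sqrt{3/p}\le C\eta$.

Nonresonance and $\|b_s\|_*\le1$ also give $|\psi_s|\le\mu$ for $1\le s\le T$. We now apply (10) a total of $T+3$ times. Outside an event of probability $2(T+3)e^{-2k^2}$, the hypothesis implies
$$\Big|\sum_t\xi_t\tilde u_t^2\Big|\le Ck\eta,\qquad \Big|\sum_tz_ty_t\Big|\le Ck\eta, \tag{12}$$
$$\Big\|\sum_tz_te_t\Big\|_2\le Ck\mu,\qquad \max_{j<T}\Big|\sum_{t<j}z_t\psi_{j-t}\Big|\le Ck\mu. \tag{13}$$

*3) Energy balance.* Since $W\le1$ and $k\eta\le1/k$, (12) gives $p\sum_t\tilde u_t^2\le1+C/k\le2$. The cap in the definition of $\tilde u$ is therefore never active, and $W$ is the sum to be bounded.

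The identities $\xi_tG_t=qG_t$ and $\xi_t^2=qG_t-p\xi_t$ give
$$\sum_tz_tw_t=qW,\qquad \|z\|_2^2\le qW+Ck\eta .$$
Multiplying (11) by $z_t$ and summing, we get $qW\le\langle z,\mathcal H\bar w\rangle+Ck\eta$.

Write $\bar w=w'+w''$, where $w''$ contains the entries with $t<T$ and $|w_t|>\eta$. Then $\|w''\|_1\le1/\eta$, and $z$ vanishes on the support of $w''$. By (13),
$$|\langle z,\mathcal Hw''\rangle|=\Big|\sum_jw''_j\sum_{t<j}z_t\psi_{j-t}\Big|\le Ck\mu/\eta\le Ck\eta .$$

Finally, $\|w'\|_2^2=W+\|x_T\|_*^2$ and $1/M\le e^{-\gamma}\sqrt q$. Lemma 1 therefore yields
$$qW\le qe^{-\gamma}\big(W+\|x_T\|_*^2\big)+Ck\eta .$$
Rearranging proves the lemma. ∎

## Appendix D: Proof of Lemma 3

*1) Prediction from the state.* By (5), $\psi_0>p$. Let $f$ have at most $k^{15}$ nonzero entries, all before $T$. Nonresonance gives
$$|f_0|\le D_1\Big\|\sum_sf_sb_s\Big\|_*,\qquad D_1=\sqrt{2/p}. \tag{14}$$
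The vectors $X_t=\sum_sf_{t+s}b_s$ satisfy $X_{t+1}=A(X_t-f_tb_0)$. Applying (14) to each shift of $f$ gives $\|X_{t+1}\|_*\le\Lambda\|X_t\|_*$, where $\Lambda=e^{h_0}(1+D_1)$. Hence
$$\max_t|f_t|\le\Lambda^T\Big\|\sum_sf_sb_s\Big\|_*. \tag{15}$$

For a state $x$, let $\hat f(x)$ be a measurable minimizer of $\|x+\sum_sf_sb_s\|_*$ over sequences supported on at most $k^{15}/2$ slots before $T$. Put $D=2D_1+1$.

Suppose that the event of the lemma occurs with $f$ and $\omega$. By (3) and (6), the shift $(f_{t+s})_s$ has residual at most $\omega$ for the state $x_t$. So does $\hat f(x_t)$. Applying (14) and (15) to their difference gives, for all $t<T$,
$$|w_t-\hat f_0(x_t)|\le D\omega,\qquad |w_t-\hat f_t(x_0)|\le E:=3\Lambda^T\omega. \tag{16}$$

*2) Very large inputs.* Suppose that at least $k/2$ slots $t<T$ have $|w_t|>2E$. The $\lceil k/2\rceil$ largest entries of $\hat f(x_0)$ then exceed $E$ in modulus, so $w_t\ne0$ in those slots. With ties broken by index, these slots are determined by $x_0$. They are all delivered with probability at most $p^{k/2}$.

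*3) The remaining case.* Otherwise, at least $k/2$ slots $t<T$ have $3D\omega\le|w_t|\le2E$. Let $\tau$ be the first. For some integer $1\le j\le CT$, the number $r=2^{-j}|u_\tau|$ lies in $(D\omega,2D\omega]$.

Call a slot $t\in[\tau,T)$ *flagged* if $|\hat f_0(x_t)|\ge r$. By (16), at least $k/2$ slots are flagged, and every flagged slot has $w_t\ne0$.

For fixed $(\tau,j)$, the flag of slot $t$ is $\mathcal F_t$-measurable. The probability that the first $\lceil k/2\rceil$ flagged slots exist and are all delivered is thus at most $p^{k/2}$. A union bound over the $CT^2$ pairs $(\tau,j)$ completes the proof. ∎

## Appendix E: Proof of Lemma 4

We use two standard results.

- *Bounded differences* [12]. Suppose that changing the $i$th of several independent variables changes a real function $F$ by at most $d_i$. Then $\operatorname{Var}F\le\sum_id_i^2$ and $\mathbb P(|F-\mathbb EF|\ge y)\le2\exp(-2y^2/\sum_id_i^2)$.
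- *Carleson embedding* [13]. Suppose that a positive measure on the open unit disc gives mass at most $By$ to every set $\{1-|z|\le y,\ |\arg z-\varphi|\le y\}$. Then the integral of $|f(z)|^2$ is at most an absolute constant times $B\|f\|_2^2$.

*1) Modal formulas.* This step applies to any subplant with positive $\ell_i$ and distinct eigenvalues. List its reciprocal eigenvalues, conjugates included, as $\zeta_a=e^{-m_a+\mathrm i\varphi_a}$. We call $a$ a *mode* and $m_a$ its *mass*, so the total mass is the entropy. Define
$$\phi(z,\zeta)=\frac{\zeta(1-\bar\zeta z)}{\zeta-z}=1+\frac{(1-|\zeta|^2)z}{\zeta-z},\qquad \phi_{aa'}=\phi(\zeta_a,\zeta_{a'}),$$
$$\chi_a=(1-|\zeta_a|^2)\prod_{a'\ne a}\phi_{aa'},\qquad Q=\max_a\prod_{a'\ne a}|\phi_{aa'}| .$$
The identity $|1-\bar\zeta z|^2=|\zeta-z|^2+(1-|\zeta|^2)(1-|z|^2)$ and the definition of $\phi$ give
$$|\phi_{aa'}-1|\le\frac{2m_{a'}}{|\zeta_a-\zeta_{a'}|},\qquad |\phi_{aa'}|^2\le1+\frac{4m_am_{a'}}{|\zeta_a-\zeta_{a'}|^2}. \tag{17}$$

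Partial fractions give $\prod_a\phi(z,\zeta_a)=1+\sum_a\chi_az/(\zeta_a-z)$. Evaluating at $z=1/\bar\zeta_{a'}$ shows that $\sum_a\chi_a/(1-\zeta_a\bar\zeta_{a'})=1$ for every $a'$.

By (2), the real sequence $g_s=\sum_a\chi_a\zeta_a^s$ therefore satisfies $\sum_sg_sb_s=b_0$. It is also orthogonal to every $f$ with $\sum_sf_sb_s=0$. It is thus the minimum-norm solution $(\psi_s)$, and
$$\Big\langle b_0,\sum_sf_sb_s\Big\rangle_*=\sum_a\chi_af(\zeta_a). \tag{18}$$

The function $\prod_{a'\ne a}\phi_{aa'}/\phi(z,\zeta_{a'})$ is analytic in the unit disc, equals one at $\zeta_a$, and vanishes at the other modes. On the unit circle, its modulus is at most $MQ$. Interpolating the values required by (2) with these functions gives
$$\|x\|_*\le M^2Q\sqrt{2n}\,\|x\|. \tag{19}$$

*2) Choice of the subplant.* Fix a small $\sigma>0$. By averaging, there is an offset $o$ such that the modes with $\log_2m_a$ within $\sigma$ of $o+\mathbb Z$ carry at most a fraction $2\sigma$ of the mass. Discard these modes. Group the others into *classes* according to $\lfloor\log_2m_a-o\rfloor$. Discard the classes with fewer than $\sigma N$ modes, whose total mass is at most $4\sigma$.

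In a remaining class of $n_j$ modes, *keep* a mode if no other mode of that class has phase within $\sigma/n_j$ of its own. This radius is at most $1/N$. The rule respects conjugation and rejects each mode with probability at most $\sigma$.

Changing one $\theta_i$ deletes at most six kept modes and inserts at most six, all in its own class. Indeed, two modes move, and at most two kept modes lie within the radius of any position. Since $\sum_am_a^2\le C/N$, bounded differences shows that, for small $\sigma$, the kept mass is at least $h_2$ with probability at least $1-2e^{-cN}$. The kept modes form our subplant.

*3) Geometry of the kept modes.* Let $d_{aa'}$ be the angular distance between two modes, and put $\rho_{aa'}=d_{aa'}+m_a+m_{a'}$. Distinct kept modes satisfy $|\zeta_a-\zeta_{a'}|\ge c\rho_{aa'}$. Within a class, this holds because $d_{aa'}\ge\sigma/n_j\ge cm_a$. Across classes, it holds because $|m_a-m_{a'}|\ge c\max(m_a,m_{a'})$.

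An arc of length $2y$ contains at most $1+2yn_j/\sigma$ kept modes of class $j$. The masses of successive classes are geometric, and the total mass is bounded. Summing over classes shows that the kept modes in this arc with $m_a\le y$ have total mass at most $Cy$. Carleson embedding and (3) now give
$$\sum_{a\text{ kept}}m_a|f(\zeta_a)|^2\le C\Big\|\sum_sf_sb_s\Big\|_*^2, \tag{20}$$
which implies the lower bound in (7).

For a kept mode $a$, summing the same mass bound over dyadic ranges of $\rho_{aa'}$ gives
$$\sum_{a'\text{ kept}}\frac{m_am_{a'}}{\rho_{aa'}^2}\le C,\qquad \sum_{a'\text{ kept}}\frac{m_{a'}}{\rho_{aa'}}\le C\ln\frac1{m_a}.$$
By (17), every partial product of the $|\phi_{aa'}|$ over kept modes is at most $C$. Thus $|\chi_a|\le Cm_a$ and $Q\le C$, and (19) gives the upper bound in (7). Moreover, deleting mode $a$ from any set of kept modes changes the weights $\chi_{a'}$ by a total of at most $Cm_a\ln(1/m_a)$ in absolute value.

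*4) Exponential sums.* Order the modes by increasing mass, breaking ties in a fixed way, and set $\chi_a=0$ for modes that are not kept. We claim that, with probability at least $1-\frac12e^{-N^{1/4}}$,
$$\Big|\sum_{a\in I}\chi_ae^{\mathrm is\varphi_a}\Big|\le\Delta,\qquad \Big|\sum_{a\in I,\ a\text{ kept}}m_ae^{\mathrm is\varphi_a}\Big|\le\Delta,\qquad \Delta:=CN^{-1/4}, \tag{21}$$
for all index intervals $I$ and all integers $s$ with $1\le|s|\le T_N$.

By steps 2 and 3, the squared differences of each sum total at most $C\sum_am_a^2\ln^2(1/m_a)\le C\ln^2N/N$. Each sum is therefore within $N^{-1/4}$ of its mean, except with probability $4\exp(-c\sqrt N/\ln^2N)$. Up to an error $C/N$, it suffices to consider $O(N^2)$ intervals, whose endpoints are spaced by mass $O(1/N)$. A union bound reduces (21) to a bound on the means.

Put $d=N^{-1/4}$. Fix a mode $a$ of a remaining class, and condition on $\varphi_a=\varphi$, where $\varphi$ is farther than $3d$ from $0$ and $\pi$. Write
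$$\chi_a=(1-|\zeta_a|^2)\,Y\,e^Z .$$
Here $Y$ is the indicator that $a$ is kept, multiplied by the product of $\phi_{aa'}$ over the other kept modes with $d_{aa'}\le d$. The variable $Z$ is the sum of the principal logarithms of $\phi_{aa'}$ over the kept modes with $d_{aa'}>d$.

The variable $Y$ is bounded and depends only on the relative positions of the modes within angle $2d$ of $\varphi$. That arc is disjoint from its mirror image. Each other conjugate pair thus places at most one mode in it, independently and with constant density. Hence the law of $Y$ does not depend on $\varphi$.

By (17), the term of $Z$ belonging to $a'$ has modulus at most $Cm_{a'}/d$, and $\operatorname{Re}Z\le C/(Nd^2)\le C$. Bounded differences gives $\operatorname{Var}Z\le C/(Nd^2)=Cd^2$.

To compute $\mathbb EZ$, remove the pair containing $a$ and leave the radii unchanged. This alters $Z$ by $O(1/(Nd))$. After the removal, the probability that $a'$ is kept, given $\varphi_{a'}$, is constant outside the $1/N$-neighborhoods of $0$ and $\pi$. The dependence of $\phi_{aa'}$ on the phases is only through $\varphi_{a'}-\varphi$. Therefore $\mathbb EZ=Z_a+O(1/(Nd))$, where $Z_a$ does not depend on $\varphi$.

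These estimates give $\mathbb E|e^Z-e^{Z_a}|\le Cd$. Thus $\mathbb E[\chi_a\mid\varphi_a=\varphi]$ is within $Cm_ad$ of a constant. The excluded values of $\varphi$ have measure $O(d)$, so $|\mathbb E[\chi_ae^{\mathrm is\varphi_a}]|\le Cm_ad$ for $s\ne0$. Summing over $a$ bounds the mean of the first sum in (21) by $Cd$. For the second sum, use the same argument with $Z=0$ and with $Y$ equal to the indicator alone. This proves (21).

*5) Nonresonance.* Number the kept modes in the order of step 4, so that $|\zeta_a|$ is nonincreasing. Let $K\le N^{1/17}$, and let $f\ne0$ be supported on at most $K$ points of $\{1,\dots,T_N\}$.

Let $g$ be the first index at which the cumulative mass reaches $2K^2\Delta$. It exists because $K^2\Delta\to0$, and the mass up to $g$ is at most $3K^2\Delta$. Put
$$V^2=\sum_am_a|f(\zeta_a)|^2,\qquad F=\max_s|f_s||\zeta_g|^s .$$

The smallest $s$ that maximizes $|f_s||\zeta_a|^s$ is monotone in $a$. It therefore has a constant value $s_0$ on some interval $I\subset\{1,\dots,g\}$ of mass $m(I)\ge2K\Delta$. On $I$, each ratio $|f_s/f_{s_0}||\zeta_a|^{s-s_0}$ is monotone and at most one. Summation by parts and (21) give
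$$\Big|\sum_{a\in I}m_a\frac{f(\zeta_a)}{f_{s_0}\zeta_a^{s_0}}\Big|\ge m(I)-K\Delta\ge\frac{m(I)}2 .$$
The denominators have modulus at least $F$. The Cauchy–Schwarz inequality thus gives $F\le2V/\sqrt{m(I)}\le V\sqrt{2/(K\Delta)}$.

Now split (18) at $g$. Use the Cauchy–Schwarz inequality for $a\le g$, and summation by parts with (21) for $a>g$. Together with (20), this gives
$$\Big|\sum_a\chi_af(\zeta_a)\Big|\le CK\sqrt\Delta\,V+K\Delta F\le CKN^{-1/8}\Big\|\sum_sf_sb_s\Big\|_* .$$
For large $N$, we have $CKN^{-1/8}\le1/K$, since $2/17<1/8$. Taking $K=\lfloor N^{1/255}\rfloor^{15}$ proves nonresonance. ∎

## Appendix F: Proof of Theorem 2

Replacing $x_t$ by $e^{-\alpha t}x_t$, and rescaling the inputs and noise accordingly, replaces $\ell_i$ by $\ell_i-\alpha$. We may therefore assume that $\alpha=0$.

Select blocks with $0<\ell_i\le1/N$ and total entropy in $[h_c+\gamma,h_c+\gamma+1]$. Apply Lemma 4 with $h_2=h_c+\gamma/2$, and fix phases for which its conclusion holds. From now on, $x_t$ denotes the state of the resulting subplant, whose norm is at most that of the full state. This subplant satisfies (5) with margin $\gamma/2$, $k=\lfloor N^{1/255}\rfloor$, and every $T\le T_N$.

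Fix such a $T$ and put
$$x'_t=x_t+\sum_{s=t}^{T-1}A^{t-s-1}\nu_s .$$
Then $x'_t$ obeys the noiseless recursion, and $x'_T=x_T$. Add the whole noise sequence to $\mathcal F_0$. Each $G_t$ remains independent of the enlarged $\mathcal F_t$, so Theorem 1 applies to $x'_t$.

The vector $x'_0$ is standard Gaussian plus an independent shift. The kept modes of mass at least $h_c/(2n)$ have total mass at least $h_c/2$, so there are $n'\ge h_cN/2$ of them. By (7), $\|x\|_*$ is at least $c/\sqrt n$ times the Euclidean norm of these $n'$ coordinates.

A shifted standard Gaussian vector in $\mathbb R^{n'}$ lies within distance one of a given subspace of dimension at most $k$ with probability at most $(2/\pi)^{(n'-k)/2}$. At most $T^k\le e^{k^2}$ subspaces are involved. Hence $\operatorname{dist}_k(x'_0)\ge c/\sqrt n$, except with probability $e^{-cN}$.

Theorem 1 and the upper bound in (7) now give
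$$\|x_T\|\ge ck^{-3}/n>n^{-2},$$
except with probability $e^{-ck}+e^{-cN}$. The last inequality uses $n\ge h_cN$. For large $N$, the exceptional probability is at most $T_N^{-2}$. A union bound over $T$ proves the first assertion.

In the noisy case with $t>T_N$, restart the original plant at time $t-T_N$. Its state there is $\nu_{t-T_N-1}$ plus an independent shift, so the same argument proves the second assertion. ∎

## Appendix G: Proof of Theorem 3

Rescale as in Appendix F so that $\alpha^*=0$. This preserves static linear feedbacks. The blocks with $\ell_i>0$ then form a subplant with $M^2=1/q$. Let $x^+_t$ be its state, and choose
$$u_t=y_t/p,\qquad y_t=-\langle b_0,x^+_t\rangle_* .$$
By (4), $\|x_t^+\|_*^2$ changes by $-y_t^2/p$ on a delivery and by $y_t^2/q$ on a loss. It is therefore a supermartingale whenever the delivery probability is at least $p$.

We have $|u_t|\le\|x_t^+\|_*/p$. For $\ell_i>0$, (2) and the Cauchy–Schwarz inequality give $|x^{(i)}|\le\|x^+\|_*/\sqrt{e^{2\ell_i}-1}$, and hence $(e^{\ell_i}-1)|x^{(i)}|\le\|x^+\|_*$. Every block, unstable or not, thus satisfies
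$$|x^{(i)}_{t+1}|\le|x^{(i)}_t|+(2/p)\|x_t^+\|_* .$$
Summing over time and using (19), we obtain
$$\mathbb E\big[\|x_t\|^2\mid x_0\big]^{1/2}\le(1+CnQt)\|x_0\|. \tag{22}$$

It remains to bound $Q$. All masses are at most $h_c$, so $|\zeta_a-\zeta_{a'}|\ge c\,d_{aa'}$. If $m_a\le2m_{a'}$, then (17) gives $|\phi_{aa'}|^2\le1+Cm_{a'}^2/d_{aa'}^2$. Otherwise, it gives $|\phi_{aa'}|^2\le1+Cm_am_{a'}/(m_a+d_{aa'})^2$. In both cases, integration over a uniform angle yields
$$\mathbb E|\phi_{aa'}|^{1/2}\le1+Cm_{a'} .$$

Given $\varphi_a$, the other conjugate pairs are independent, and the Cauchy–Schwarz inequality applies within each pair. The angle between $a$ and its own conjugate is also uniform. Therefore
$$\mathbb E\prod_{a'\ne a}|\phi_{aa'}|^{1/4}\le Ce^{Ch_c}.$$
Markov's inequality and a union bound over $a$ give $\mathbb P(Q>n^8)\le C/n$. Substituting into (22) and undoing the rescaling proves the theorem. ∎

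## References

[1] S. Das, G. Ghatak, C. Quan, and G. Joseph, "Information age-controllability trade-offs in communication-constrained networks," arXiv:2605.28399, 2026.

[2] G. Ghatak, G. Joseph, and C. Quan, "Channel access strategies for control-communication co-designed networks," arXiv:2411.19598, 2024.

[3] R. M. Jungers, A. Kundu, and W. P. M. H. Heemels, "Observability and controllability analysis of linear systems subject to data losses," arXiv:1609.05840, 2016.

[4] N. Elia, "Remote stabilization over fading channels," *Syst. Control Lett.*, vol. 54, no. 3, pp. 237–249, 2005.

[5] L. Schenato, B. Sinopoli, M. Franceschetti, K. Poolla, and S. S. Sastry, "Foundations of control and estimation over lossy networks," *Proc. IEEE*, vol. 95, no. 1, pp. 163–187, 2007.

[6] S. Kar, B. Sinopoli, and J. M. F. Moura, "Kalman filtering with intermittent observations: Weak convergence to a stationary distribution," *IEEE Trans. Autom. Control*, vol. 57, no. 2, pp. 405–420, 2012.

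[7] G. Ranade and A. Sahai, "Control capacity," *IEEE Trans. Inf. Theory*, vol. 65, no. 1, pp. 235–254, 2019.

[8] J. Ding, Y. Peres, G. Ranade, and A. Zhai, "When multiplicative noise stymies control," *Ann. Appl. Probab.*, vol. 29, no. 4, pp. 1963–1992, 2019.

[9] A. Tsiamis, I. Ziemann, M. Morari, N. Matni, and G. J. Pappas, "Learning to control linear systems can be hard," arXiv:2205.14035, 2022.

[10] D. L. Donoho and M. Elad, "Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell^1$ minimization," *Proc. Natl. Acad. Sci. USA*, vol. 100, no. 5, pp. 2197–2202, 2003.

[11] I. Pinelis, "Optimum bounds for the distributions of martingales in Banach spaces," *Ann. Probab.*, vol. 22, no. 4, pp. 1679–1706, 1994.

[12] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford Univ. Press, 2013.

[13] L. Carleson, "Interpolations by bounded analytic functions and the corona problem," *Ann. of Math.*, vol. 76, no. 3, pp. 547–559, 1962.

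[14] M. Haenggi, "The meta distribution of the SIR in Poisson bipolar and cellular networks," *IEEE Trans. Wireless Commun.*, vol. 15, no. 4, pp. 2577–2589, 2016.
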